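\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bO}{\bm{\Omega}}

\begin{document}

\title{A strong off-response can turn model sea urchin sperm away from the egg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sea urchin sperm react to a falling chemoattractant concentration with a sharp maneuver called the off-response. In the noise-free extremum seeking model of Abdelgalil, Aboelkassem and Taha, this response slows a cell that is heading the wrong way. Here we ask whether it can be too strong. We show that it can reverse the handedness of the swimming helix and lock the cell into a stable descent, which coexists with the usual ascent. We give an exact stability criterion for both motions. Whenever the descent is exponentially stable, a suitable slowly fading uniform background sends almost every distant cell away from the egg permanently. For cells that steer by torsion, in the limit of a slow signaling pathway, we find the sharp feedback strength below which almost every cell climbs a linear gradient. It tends to $3/2$ of the resting torsion for tight helices. In the same regime, once the feedback reaches twice the resting torsion, highly sensitized cells with random orientations split evenly between ascent and descent.
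\end{abstract}

\maketitle

\section{Introduction}
Helical klinotaxis is the strategy by which a swimmer with a single concentration sensor aligns the axis of its helical path with a gradient. The axis is set by the angular velocity of the cell \cite{crenshaw}, and in sea urchin sperm a signaling pathway regulates this angular velocity. The cells correct their course gently while the concentration rises (the on-response) and turn sharply when it falls (the off-response) \cite{jikeli}. Abdelgalil, Aboelkassem and Taha \cite{source} interpreted the strategy as extremum seeking and obtained both responses from one smooth pathway with an adaptive gain. In their averaged equations, motion up the gradient is stable and motion down the gradient is unstable. The earlier weak-gradient theory of Friedrich and J\"ulicher \cite{fj07,fj09} also has a single stable direction, selected by the sign of one coefficient. Distant cells can be lost in that theory because steering fades with distance \cite{kromer}. For related engineered seekers, averaging gives practical stability of the source \cite{at22,aet22}. Bistability caused by the feedback of motion on sensing is known in a model of bacterial chemotaxis, where a state of fast drift coexists with one of almost no drift \cite{dufour}.

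In this letter, we ask whether the off-response of Ref.~\cite{source} can be too strong. The off-response shortens the pitch of the helix. If it overshoots, the pitch changes sign and the cell moves backward along its own axis. A cell whose axis points at the egg then senses a falling concentration, which sustains the off-response. We determine exactly when this state is exponentially stable, with no averaging and for arbitrary curvature and torsion feedback. We prove that whenever it is, a transient washout of chemoattractant can drive almost every distant cell into it. We then specialize to torsion steering and a slow pathway. There we find the sharp threshold at which ascent ceases to be the outcome for almost all initial states, and we show that sufficiently strong feedback loses about half of a sensitized population in a static gradient. All proofs are in the appendices.

\section{A Primer on the Adaptive Pathway}
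The pathway of Ref.~\cite{source} converts the local concentration $c$ into a steering signal $\eta$ according to
\begin{equation}\label{eq:path}
\sigma\dot\xi=\lambda c-\xi,\quad \mu\dot\eta=\rho\dot\xi-\eta^3,\quad \mu\dot\rho=\rho(1-\eta^2),
\end{equation}
where $\sigma,\mu,\lambda>0$ are constants and $\rho>0$ is the gain. The ratio $\eta/\rho$ is a linearly filtered copy of $\dot c$, and $\rho^{-2}$ is a running mean of its square (see Eq.~(\ref{eq:lin}) below). The pathway thus divides a signal by its recent amplitude.

Two consequences matter here. First, any steady rise of $c$ gives $\eta\to1$ and any steady fall gives $\eta\to-1$, however small the slope. A slow descent therefore evokes the full off-response. Second, a cell at rest in a uniform medium has $\eta=\dot\xi=0$, and its gain grows like $e^{t/\mu}$. We call a resting cell with a large gain \emph{sensitized}.

\section{Modeling the sperm motion}
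The position $\bp$ and orientation $\bR$ obey
\begin{gather}
\dot\bp=v\bR\mathbf e_1,\quad \dot\bR=\bR\widehat\bO,\quad \bO=(\tau,0,\kappa)^\intercal,\\
\tau=\tau_0+\tau_1\eta,\qquad \kappa=\kappa_0+\kappa_1\eta,\label{eq:affine}
\end{gather}
with $v,\tau_0,\kappa_0>0$. The rates $\tau$ and $\kappa$ are called $\omega_\parallel$ and $\omega_\perp$ in Ref.~\cite{source}. They equal $v$ times the torsion and the signed curvature of the path. We write $\omega=|\bO|$ and $s=\tau/\omega$, both functions of $\eta$. For constant $\eta$ the path is a helix, its handedness is the sign of $\tau$, and the cell advances along $\bR\bO$ at the signed speed $vs$.

Let $c=c_s(\bp)+\beta(t)$, where $\beta$ is a uniform background. We consider the \emph{linear field}, in which $\nabla c_s$ is a nonzero constant, and the \emph{egg field} $c_s\propto1/|\bp|$ of a steady point source. With $G=|\nabla c_s(\bp)|$, define
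\[
\bg=\frac{\bR^\intercal\nabla c_s}{G},\quad y=\frac{\dot\xi}{\lambda vG},\quad q=\lambda vG\rho,\quad b=-\frac{\dot\beta}{vG}.
\]
In the linear field, the state $X=(\bg,y,\eta,q)$ satisfies exactly
\begin{equation}\label{eq:full}
\begin{aligned}
\dot\bg&=\bg\times\bO,& \sigma\dot y&=g_1-b-y,\\
\mu\dot\eta&=qy-\eta^3,& \mu\dot q&=q(1-\eta^2),
\end{aligned}
\end{equation}
on $\mathcal X=S^2\times\mathbb R^2\times(0,\infty)$. Null sets refer to the standard volume on $\mathcal X$. With $z=\eta/q$, the last two equations become
\begin{equation}\label{eq:lin}
\mu\dot z=y-z,\qquad \mu\frac{d}{dt}q^{-2}=2(z^2-q^{-2}),
\end{equation}
so solutions exist for all $t\ge0$. In the egg field, $d|\bp|/dt=-vg_1$ and $\dot X$ acquires the extra term
\begin{equation}\label{eq:pert}
\frac{v}{|\bp|}\,\big(g_1\bg-\mathbf e_1,\,-2g_1y,\,0,\,2g_1q\big).
\end{equation}

\section{A mirror helix}
A subscript $\pm$ denotes evaluation at $\eta=\pm1$. If $b=0$ and $\tau_\pm\ne0$, then (\ref{eq:full}) has exactly two equilibria,
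\begin{gather*}
E_\pm:\quad \eta=\pm1,\quad \bg=\pm\operatorname{sgn}(\tau_\pm)\,\bO_\pm/\omega_\pm,\\
y=g_1=\pm|s_\pm|,\qquad q=1/|s_\pm|.
\end{gather*}
They are helices that ascend and descend the gradient. Unless stated otherwise, stability and basins of attraction refer to (\ref{eq:full}) with $b=0$. Set
\begin{gather}
\Delta=\kappa_0\tau_1-\tau_0\kappa_1,\qquad \nu^2=\frac{2}{\mu(\mu+3\sigma)},\nonumber\\
\Lambda_\pm=\pm\frac{\kappa_\pm\Delta}{3\tau_\pm(\omega_\pm^2-\nu^2)(1+\sigma^2\nu^2)}.\label{eq:Lambda}
\end{gather}
Whenever we use $\Lambda_\pm$, its denominator is assumed nonzero.

\begin{theorem}\label{th:local}
$E_\pm$ is exponentially stable if and only if $0<\Lambda_\pm<1$. If $\Lambda_\pm\notin[0,1]$, then $E_\pm$ attracts only a null set.
\end{theorem}

Suppose that $\Delta,\kappa_->0$ and $\omega_->\nu$. While $\tau_->0$ we have $\Lambda_-<0$, and descent is unstable, as found in Ref.~\cite{source}. When $\tau_-$ becomes negative, the descending helix changes handedness and $\Lambda_-$ becomes positive. The axis $\bR\bO$ now points \emph{up} the gradient, and the steering mechanism holds it there while the cell moves down. For example,
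\[
\kappa_0=\tau_0=1,\quad\kappa_1=0,\quad\tau_1=2,\quad\sigma=2/3,\quad\mu=2
\]
gives $\Lambda_+=4/195$ and $\Lambda_-=12/35$, so both helices are stable. The quasi-steady analysis of Ref.~\cite{source} cannot detect this state, because it computes the stimulus from the axial velocity of the unstimulated helix.

Since (\ref{eq:full}) does not contain $G$ when $b=0$, the steering does not weaken with distance, and conclusions about the linear field carry over to the egg field. We say that a cell \emph{escapes} if $X(t)\to E_-$. In the egg field this implies $|\bp(t)|/t\to v|s_-|$.

\begin{proposition}\label{pr:egg}
Let $E\in\{E_+,E_-\}$ be exponentially stable, and let $\mathcal K$ be a compact subset of its basin. There is $r_0$ such that, in the egg field with $\beta=0$, every cell with $X(0)\in\mathcal K$ and $|\bp(0)|\ge r_0$ reaches the ball $|\bp|\le r_0$ if $E=E_+$, and escapes if $E=E_-$.
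\end{proposition}

\section{Chemotactic History and Closed Loop Behavior}
We now ask how many cells end up on the descending helix. We consider three situations.

The first is a \emph{washout}, in which a uniform background of chemoattractant fades away. Initially every cell senses a falling concentration, whatever its heading, and aligns its axis while in the off-response. By the time the background has gone, the cell's own motion supplies the falling signal.

\begin{theorem}\label{th:wash}
Suppose $0<\Lambda_-<1$. For every sufficiently large $b_0$ there is an open set $\mathcal U\subset\mathcal X$ of full measure with the following property. Given a compact $\mathcal K\subset\mathcal U$, let $\alpha>0$ be sufficiently small and
\[
\beta(t)=\frac{b_0\,v\,|\nabla c_s(\bp(0))|}{\alpha}\,e^{-\alpha t}.
\]
Then every cell with $X(0)\in\mathcal K$ escapes. This holds in the linear field, and in the egg field whenever $|\bp(0)|\ge5v/\alpha$.
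\end{theorem}

No parameter of the cell is assumed small or large here, and $E_+$ may be stable as well. In the egg field, $\beta(0)/c_s(\bp(0))=b_0v/(\alpha|\bp(0)|)$. Far enough from the egg, the required background is therefore an arbitrarily small fraction of the local concentration.

The second situation is a \emph{static gradient}. Instability of $E_-$ does not by itself exclude an oscillating descent, so a global argument is needed. From now on the cell steers by torsion,
\begin{equation}\label{eq:tors}
\kappa_1=0,\qquad \tau_1>0,
\end{equation}
and the pathway is slow, meaning that $\mu$ is large with all other parameters fixed. The feedback $\tau_1$ need not be small. Let $\tau^*$ be the unique real solution of
\begin{equation}\label{eq:star}
2(\tau^*-\tau_0)+\frac{3(\tau^*-\tau_0)^3}{\kappa_0^2}=\tau_0.
\end{equation}
Then $\tau_0<\tau^*<\frac32\tau_0$, and $\tau^*/\tau_0\to\frac32$ as $\tau_0/\kappa_0\to0$.

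\begin{theorem}\label{th:sharp}
Assume (\ref{eq:tors}) and $b=0$.

(a) If $\tau_1<\tau^*$, there is an open set of full measure in $\mathcal X$, each compact subset of which lies in the basin of $E_+$ for all sufficiently large $\mu$.

(b) If $\tau_1>\tau^*$, a fixed neighborhood of $E_-$ lies in the basin of $E_-$ for all sufficiently large $\mu$.

(c) For every $\tau_1>0$, each compact subset of $\{\tau\ge0,\ \bg\ne-\bO/\omega\}$ lies in the basin of $E_+$ for all sufficiently large $\mu$.

In each case the attracting helix is exponentially stable.
\end{theorem}

Thus, for initial states drawn from any fixed positive density on $\mathcal X$, the probability of converging to $E_+$ tends to one as $\mu\to\infty$ if $\tau_1<\tau^*$, and stays bounded away from one if $\tau_1>\tau^*$. Part (c) shows why the second attractor is easy to miss. A slow cell started at $\eta=0$ with a fixed gain and a generic orientation climbs, however strong its feedback is.

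The third situation is the \emph{first exposure} of a sensitized cell to a static gradient. Here the initial gain is large compared with $\mu$, so part (c) does not apply. The sign of the first change in concentration then fixes the handedness permanently.

\begin{theorem}\label{th:coin}
Assume (\ref{eq:tors}), $b=0$ and $\tau_1\ge2\tau_0$, and let $0<a<1$. There are $\mu_0$ and $Q$ such that, if $\mu\ge\mu_0$, $\eta(0)=y(0)=0$ and $q(0)\ge Q\mu$, then the solution of (\ref{eq:full}) satisfies
\[
X(t)\to\begin{cases}E_+&\text{if } g_1(0)\ge a,\\ E_-&\text{if } g_1(0)\le-a.\end{cases}
\]
\end{theorem}

For a uniformly random orientation, $g_1(0)$ is uniform on $[-1,1]$, so the probability of escape is within $a/2$ of $1/2$. By Proposition~\ref{pr:egg}, for fixed $\mu$ and $q(0)$ the same split between approach and escape occurs sufficiently far from an egg.

\section{Discussion}
The switching-like behavior described in Ref.~\cite{source} becomes a true switch, with memory, when the off-response is strong. The memory is stored in the handedness of the path. The factor $3$ in (\ref{eq:Lambda}), and hence the limiting threshold $\frac32\tau_0$, comes from the cubic relaxation in (\ref{eq:path}).

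The parameters simulated in Ref.~\cite{source} give $\Lambda_-<0$, so their descending helix is unstable. However, that work identifies $\tau_1\kappa_0^2\approx\tau_0(\tau_0^2+\kappa_0^2)$ as the tuning with the most pronounced off-response. Taken as an equality, this tuning exceeds $\tau^*$ whenever $\tau_0\ge\frac23\kappa_0$, and it satisfies $\tau_1\ge2\tau_0$ whenever $\tau_0\ge\kappa_0$. Equations (\ref{eq:Lambda}) and (\ref{eq:star}) are therefore design limits for robots built on this model.

We do not claim that real sperm operate above the threshold. Our results neglect noise, and Theorem~\ref{th:coin} uses the affine law (\ref{eq:affine}) at large $|\eta|$, where a flagellum would saturate. We have not treated $\tau_1=\tau^*$, the fate of sensitized cells for $\tau_1<2\tau_0$, or curvature feedback in Theorems~\ref{th:sharp} and~\ref{th:coin}. The mechanism does have a clear experimental signature: after a slow washout, cells caught by it would swim down the gradient on helices of reversed handedness.

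\appendix

\section{Stability of the helices}\label{ap:local}
\begin{proof}[Proof of Theorem~\ref{th:local}]
We treat any equilibrium of (\ref{eq:full}) with constant $b$. It has $\eta=\pm1$, $qy=\eta$, and $\bg=e\bO/\omega$ with $e\in\{1,-1\}$. Put $\bO_1=(\tau_1,0,\kappa_1)^\intercal$. Then $\bg\times\bO_1=(e\Delta/\omega)\mathbf e_2$. Using $\dot g_1=\kappa g_2$ and $\bO\cdot\delta\bg=0$, the linearization is
\begin{gather*}
\delta\ddot g_1+\omega^2\delta g_1=(e\kappa\Delta/\omega)\,\delta\eta,\qquad \sigma\delta\dot y=\delta g_1-\delta y,\\
\mu\delta\dot\eta=q\,\delta y+y\,\delta q-3\delta\eta,\qquad \mu\delta\dot q=-2q\eta\,\delta\eta.
\end{gather*}
Up to a positive factor, its characteristic polynomial is
\begin{gather*}
\chi(\zeta)=(\zeta^2+\omega^2)D(\zeta)-K\mu\zeta,\qquad K=eq\kappa\Delta/\omega,\\
D(\zeta)=(\sigma\zeta+1)(\mu\zeta+1)(\mu\zeta+2).
\end{gather*}
Write $\chi(i\sqrt r)=\chi_0(r)+i\sqrt r\,\chi_1(r)$, where
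\begin{align*}
\chi_0(r)&=2(\omega^2-r)(1-r/\nu^2),\\
\chi_1(r)&=(\omega^2-r)(3\mu+2\sigma-\mu^2\sigma r)-\mu K.
\end{align*}
Both quadratics have positive leading coefficients. By the Hermite--Biehler theorem \cite{gantmacher}, $\chi$ is Hurwitz exactly when their zeros are positive and strictly interlace, starting with a zero of $\chi_0$. This means that $\chi_1$ is positive at the smaller of $\omega^2,\nu^2$ and negative at the larger. Now
\begin{gather*}
\chi_1(\omega^2)=-\mu K,\qquad \chi_1(\nu^2)=\mu(K^*-K),\\
K^*=3(\omega^2-\nu^2)(1+\sigma^2\nu^2).
\end{gather*}
For either ordering, the condition is $0<K/K^*<1$. Imaginary roots occur only when $K\in\{0,K^*\}$. Hence, if $K/K^*\notin[0,1]$, the equilibrium is hyperbolic and unstable, and its stable manifold is null. At $E_\pm$ we have $qe\tau/\omega=\pm1$, so $K/K^*=\Lambda_\pm$.
\end{proof}

We also use a standard estimate for slowly varying systems \cite{khalil}. Let $E(b)$, $0\le b\le b_0$, be a smooth family of exponentially stable equilibria. In local coordinates put $\bd=X-E(b)$ and $V=\bd^\intercal P(b)\bd$, where $A^\intercal P+PA=-I$ and $A(b)$ is the Jacobian. For small $|\bd|$,
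\begin{equation}\label{eq:track}
\dot V\le-\tfrac12|\bd|^2+C|\bd|\,\big(|\dot b|+v/|\bp|\big),
\end{equation}
where the term $v/|\bp|$ comes from (\ref{eq:pert}) and is absent in the linear field. So an initially small $\bd$ stays small while $|\dot b|+v/|\bp|$ is small, and it tends to zero if this quantity also tends to zero.

\begin{proof}[Proof of Proposition~\ref{pr:egg}]
In the linear field, all solutions from $\mathcal K$ are as close to $E$ as we wish at a common time $t_1$. By continuous dependence, this remains true in the egg field if $r_0$ is large, since $|\bp|\ge r_0-vt_1$ up to that time. Afterward, (\ref{eq:track}) keeps $X$ near $E$ as long as $|\bp|\ge r_0-vt_1$. Near $E_+$, the distance $|\bp|$ decreases at a rate bounded below, so the cell reaches the ball. Near $E_-$, it increases at such a rate, so $v/|\bp|\to0$ and $X\to E_-$.
\end{proof}

\section{The washout}
\begin{proof}[Proof of Theorem~\ref{th:wash}]
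\emph{Step 1: the descending branch.} Let $\bn=e\bO_-/\omega_-$ be the value of $\bg$ at $E_-$. For constant $b\ge0$, there is an equilibrium $E_-(b)$ with $\bg=\bn$, $\eta=-1$ and $q=1/(|s_-|+b)$. It has $K/K^*=\Lambda_-|s_-|/(|s_-|+b)\in(0,1)$, so it is exponentially stable by Appendix~\ref{ap:local}.

\emph{Step 2: for large constant $b$, it attracts almost every state.} Put $\epsilon=1/b$, $x=\bn\cdot\bg$ and $\bw=\bg-x\bn$. By (\ref{eq:full}) and (\ref{eq:lin}), every solution eventually has $y,z,-1/q\in[-b-2,-b+2]$. From then on, the variables
\begin{gather*}
U_1=y+b-xn_1,\qquad U_2=b(\eta+1),\\
U_3=b\,[\,q(b-xn_1)-1\,]
\end{gather*}
are bounded by a constant independent of $b$ and of the solution. Substitution gives
\[
\dot x=-\epsilon\,(e\Delta/\omega_-)\,w_2U_2
\]
and, up to errors $O(\epsilon|U|)$,
\begin{gather*}
\dot\bw=\bw\times\bO_-,\qquad \sigma\dot U_1=w_1-U_1,\\
\mu\dot U_2=U_1-3U_2-U_3,\qquad \mu\dot U_3=2U_2.
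\end{gather*}
The linear system for $U$ has a Hurwitz matrix $A$, and its transfer function from $w_1$ to $U_2$ is $\mu\zeta/D(\zeta)$. Let $L\bw$, with $L$ linear, be its periodic response to the rotation $\dot\bw=\bw\times\bO_-$. With $\tilde U=U-L\bw$ and $N^2=|\bw|^2+|\tilde U|^2$, we obtain $\dot{\tilde U}=A\tilde U+O(\epsilon N)$.

Along the rotation, up to a shift of time, $w_1=(\kappa_-/\omega_-)|\bw|\cos\omega_-t$ and $w_2=-|\bw|\sin\omega_-t$. Since $\re D(i\omega_-)=2(1-\omega_-^2/\nu^2)$, the quadratic form $-(e\Delta/\omega_-)w_2(L\bw)_2$ has mean $\gamma_0|\bw|^2$, where
\[
\gamma_0=\frac{e\kappa_-\Delta\,\mu\,(\omega_-^2-\nu^2)}{\omega_-\nu^2|D(i\omega_-)|^2}.
\]
This has the sign of $\Lambda_-$, so $\gamma_0>0$. The form minus its mean is the derivative, along the rotation, of another quadratic form $H(\bw)$. Let $A^\intercal P+PA=-I$ and
\[
V=x-\epsilon H(\bw)-\epsilon k\,\tilde U^\intercal P\tilde U.
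\]
Then
\[
\dot V\ge\epsilon\big(\gamma_0|\bw|^2+k|\tilde U|^2-C|\bw||\tilde U|\big)-C_k\epsilon^2N^2,
\]
with $C$ independent of $k$. Choosing $k$ large and then $\epsilon$ small gives $\dot V\ge\epsilon\gamma_0N^2/4$. Since $V$ and $dN^2/dt$ are bounded, $N\to0$.

Every solution therefore converges either to $E_-(b)$ or to the equilibrium with $\bg=-\bn$ and $\eta=-1$. The latter has the opposite sign of $e$, hence $K/K^*<0$, and attracts a null set. We take $\mathcal U$ to be the basin of $E_-(b_0)$ for $b\equiv b_0$.

\emph{Step 3: the background fades.} In the linear field $b=b_0e^{-\alpha t}$. In the egg field $b=b_0e^{-\alpha t}|\bp|^2/|\bp(0)|^2$, so $-3\alpha/2\le\dot b/b\le-\alpha/2$ while $|\bp|\ge4v/\alpha$. In both cases $|\dot b|+v/|\bp|=O(\alpha)$, with the convention of (\ref{eq:track}).

Choose $t_1$, independent of $\alpha$, at which all solutions from $\mathcal K$ with $b\equiv b_0$ are sufficiently close to $E_-(b_0)$. For $\alpha\le1/t_1$, the bound $|\bp|\ge4v/\alpha$ holds on $[0,t_1]$. By continuous dependence, for small $\alpha$ the true solutions are close to $E_-(b(t_1))$ at time $t_1$. From then on, (\ref{eq:track}) keeps them close to $E_-(b(t))$. There $g_1\le-|s_-|/2$, so in the egg field $|\bp|$ increases to infinity and the lower bound on it persists. Hence $b$, $\dot b$ and the term (\ref{eq:pert}) tend to zero, and $X\to E_-$.
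\end{proof}

\section{Reduction for a slow pathway}
In the remaining appendices we assume (\ref{eq:tors}) and $b=0$, and we set $\epsilon=1/\mu$. Let $x=\bO\cdot\bg/\omega$ measure the alignment of the \emph{instantaneous} axis, and write $\bar X=(x,\eta,q)$. The reduced system $\bar X'=F(\bar X)$, in the slow time $t/\mu$, is
\begin{equation}\label{eq:red}
\begin{gathered}
x'=q\,\Gamma(\eta)(1-x^2),\qquad \eta'=qx\,s(\eta)-\eta^3,\\
q'=q(1-\eta^2),
\end{gathered}
\end{equation}
where
\[
\Gamma=\frac{s_\eta}{2(1+\sigma^2\omega^2)},\qquad s_\eta=\frac{ds}{d\eta}=\frac{\kappa^2\tau_1}{\omega^3}>0.
\]

\begin{lemma}\label{le:avg}
Let $E=E_+$, or let $E=E_-$ and $\tau_1>\tau^*$. Then $\bar E$ is exponentially stable for (\ref{eq:red}), and $E$ is exponentially stable for large $\mu$. If $\mathcal K\subset\mathcal X$ is compact and projects into the basin of $\bar E$, then $\mathcal K$ lies in the basin of $E$ for all sufficiently large $\mu$.
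\end{lemma}

\begin{proof}
In both cases $x=1$ at $E$. The Jacobian of (\ref{eq:red}) is block triangular, with the eigenvalue $-2q\Gamma$ and the block
\[
A=\begin{pmatrix}qs_\eta-3&s\\-2q\eta&0\end{pmatrix}.
\]
Here $\det A=2$ and $\operatorname{tr}A=\kappa^2\tau_1/(|\tau|\omega^2)-3$. The trace is negative at $E_+$ because $\tau_1<\tau_+$. At $E_-$, with $|\tau|=\tau_1-\tau_0$, it is negative exactly when $\tau_1>\tau^*$.

\emph{Coordinates.} Write $s=\sin\theta$ and $\kappa/\omega=\cos\theta$, and set
\begin{gather*}
w=g_1\cos\theta-g_3\sin\theta+ig_2,\\
Y=\cos\theta\,\re\frac{w}{1-i\sigma\omega},\qquad h=y-xs-Y.
\end{gather*}
Then $x^2+|w|^2=1$ and $g_1=xs+\cos\theta\re w$. On compact sets,
\begin{equation}\label{eq:frame}
\begin{gathered}
\dot x=\dot\theta\re w,\qquad \dot w=-i\omega w-\dot\theta x,\\
\sigma\dot h=-h+O(|\dot\eta|),\\
\dot\eta=\epsilon\,(qxs-\eta^3+qY+qh).
\end{gathered}
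\end{equation}
The identity $2\re w\,\re(Zw)=|w|^2\re Z+\re(Zw^2)$ now gives
\[
\dot{\bar X}=\epsilon\big[F(\bar X)+\re(F_1w+F_2w^2)+O(|h|)\big]
\]
for smooth functions $F_1,F_2$ of $\bar X$.

\emph{Finite slow times.} By (\ref{eq:frame}), $|h|\le C(e^{-t/\sigma}+\epsilon)$ and $w^j=(i/j\omega)\,d(w^j)/dt+O(\epsilon)$ for $j=1,2$. Integration by parts shows that the terms other than $F$ contribute $O(\epsilon)$ to $\bar X$ over $0\le t\le T/\epsilon$. Apply Gronwall's inequality up to the exit time from a compact neighborhood of the reduced orbits. It shows that $\bar X$ stays within $O(\epsilon)$ of the reduced solution on this interval, uniformly on $\mathcal K$. Taking $T$ large and then $\epsilon$ small, all solutions from $\mathcal K$ enter any prescribed neighborhood of $E$.

\emph{A neighborhood independent of $\mu$.} Let $\bd$ be the deviation of $(\eta,q)$ from its value at $E$, and let $N^2=|\bd|^2+|w|^2+h^2$. Near $E$ we have $x=1+O(N^2)$ and $\dot\bd=O(\epsilon N)$. Take $A^\intercal P+PA=-I$ and $V_0=\bd^\intercal P\bd+|w|^2+h^2$. Since $d|w|^2/dt=-2x\dot x$, Eq.~(\ref{eq:frame}) gives
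\begin{align*}
\dot V_0={}&-\epsilon\big(|\bd|^2+2q\Gamma|w|^2\big)-2h^2/\sigma\\
&+\epsilon\re\big[(\mathbf k_1\cdot\bd)w+k_2w^2\big]+\epsilon\,O(|h|N+N^3)
\end{align*}
for complex constants $\mathbf k_1,k_2$. The function
\[
V=V_0+\epsilon\re\frac{(\mathbf k_1\cdot\bd)w+k_2w^2/2}{i\omega}
\]
removes the bracket at the cost of $O(\epsilon^2N^2)$. Hence $N^2/C\le V\le CN^2$ and $\dot V\le-\epsilon N^2/C$ for $N\le N_0$ and small $\epsilon$, with $C$ and $N_0$ independent of $\epsilon$. So $E$ is exponentially stable and attracts a fixed neighborhood.
\end{proof}

\section{Global behavior of the reduced system}
Let $u_0=\tau_0/\tau_1$, so that $\tau<0$ exactly when $\eta<-u_0$. The sharpness of the threshold rests on the following inequality.

\begin{lemma}\label{le:ineq}
Let $\tau_1<\tau^*$. For $u>u_0$ put $\Sigma(u)=-s(-u)>0$ and
\[
f(u)=\frac{u^3\,\Sigma_u}{\Sigma}=\frac{\kappa^2u^3}{(u-u_0)\,\omega(-u)^2}.
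\]
There are $\delta\in(0,1)$ and $\gamma>1$ such that
\[
\Phi(u):=(1-\delta)f(u)-3u^2+\gamma(u^2-1)>0
\]
for all $u>u_0$ with $u\ne1$.
\end{lemma}

\begin{proof}
If $u_0\ge1$, take $\delta=1/2$ and $\gamma$ large. This works because $f\to\infty$ at $u_0$, and $u^2/(u^2-1)$ is bounded away from that endpoint.

If $u_0<1$, the hypothesis says that $f(1)>3$. Put $\ell=1-u_0$, $M=\tau_-^2/\omega_-^2$, and $u=1+\ell k$ with $k>-1$. Then $f(1)=(1-M)/\ell$ and
\[
\frac{f(u)}{f(1)}=\frac{u^3}{\Pi},\qquad \Pi=(1+k)(1+2Mk+Mk^2)>0.
\]
Since $\ell<(1-M)/3$, the number $J=1+2M-3\ell$ exceeds $3M$. Expansion gives $u^3-(1-Jk)\Pi=k^2B$, where
\[
B=\ell^2(3+\ell k)+(J-3M)-Mk+MJ(k+1)(k+2).
\]
For $-1<k\le0$ all four terms are nonnegative and the first is positive. For $k>0$,
\begin{align*}
B&\ge(3\ell^2-3\ell+1-M)+6M^2+(3M^2k^2-Mk)\\
&\ge\tfrac13(1-M)^2+6M^2-\tfrac1{12}\ \ge\ \tfrac6{19}-\tfrac1{12}>0,
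\end{align*}
where we used that $3\ell^2-3\ell$ decreases for $\ell\le1/2$. As $k\le(u^2-1)/(2\ell)$, we conclude that
\[
f(u)>f(1)\Big[1-\frac{J}{2\ell}(u^2-1)\Big]\qquad(u\ne1).
\]
Take $1-\delta=3/f(1)$ and $\gamma=3+3J/(2\ell)$.
\end{proof}

On $x=1$, Eq.~(\ref{eq:red}) has the form of a predator--prey system. The Lyapunov function and the weight used below are adapted from that theory \cite{hsu}, and the volume argument is due to Rantzer \cite{rantzer}.

\begin{lemma}\label{le:red}
Consider solutions of (\ref{eq:red}) with $x(0)>-1$.

(i) If $\tau\ge0$ at some time, then $\bar X\to\bar E_+$.

(ii) If $\tau_1<\tau^*$, the initial states for which $\tau<0$ at all times form a null set.

(iii) If $\tau_1\ge2\tau_0$, and initially $x>0$, $\eta\le-1$ and $qx|s_-|>(\eta^2+1)/4$, then $\bar X\to\bar E_-$.
\end{lemma}

\begin{proof}
In this proof $t$ denotes slow time. As in (\ref{eq:lin}), $z'=xs-z$ and $(q^{-2})'=2(z^2-q^{-2})$. So eventually $|\eta|\le2q$ and $q\ge1/2$. Moreover,
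\[
\int_0^t\eta^2=t-\ln\frac{q(t)}{q(0)}\le t+C,
\]
so $|\eta|\le2$ on a set of times of infinite measure. Thus $\int^\infty q\Gamma=\infty$, and $x$ increases to $1$. Once $x>0$, the function $\phi=x'/x$ is nonnegative and integrable.

\emph{A convergence test.} Fix a sign for which $\pm s_\pm>0$, and put $u=\pm\eta$, $m=qx|s_\pm|$ and $S(u)=s(\pm u)/s_\pm$. Then
\begin{equation}\label{eq:um}
u'=mS(u)-u^3,\qquad m'=m(1-u^2+\phi).
\end{equation}
Suppose that eventually $u\ge u_1$, where $0<u_1<1$. Suppose also that, on $[u_1,\infty)$, $S$ is positive and $u^3-S$ has the sign of $u-1$. The nonnegative function
\[
V=\int_1^u\frac{r^2-1}{S(r)}\,dr+m-1-\ln m
\]
satisfies
\[
V'=-(u^2-1)(u^3/S-1)+(m-1)\phi.
\]
Since $m-1\le2V+1$ and $\phi$ is integrable, $V$ is bounded. Hence $u$, $m$ and $\phi$ are bounded, and $(u^2-1)(u^3/S-1)$ is integrable. Because $u'$ and $u''$ are bounded, it follows that $u\to1$ and then $u'\to0$. So $m\to1$ and $\bar X\to\bar E_\pm$.

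\emph{Part (i).} The set $\tau\ge0$ is forward invariant, since $\eta'=u_0^3>0$ on its boundary. Eventually $qx\ge1/4$, and then $\eta'\ge s(\eta)/4-\eta^3$. The right side is positive on $[-u_0,u_1]$ for some $u_1\in(0,1)$, so eventually $\eta\ge u_1$. The test applies with the plus sign, because $u^3/s(u)=u^2\omega\cdot u/\tau$ increases for $u>0$.

\emph{Part (ii).} Put $u=-\eta$, so that $u'=qx\Sigma-u^3$. Apart from the null set $x=1$, a solution with $\tau<0$ at all times eventually stays in
\[
\mathcal D=\{0<x<1,\ q\ge1/2,\ u_0<u\le2q\}.
\]
Take $\delta,\gamma$ from Lemma~\ref{le:ineq} and define
\[
\varrho=(1-x)^{\delta-1}\,\Sigma(u)^{\delta-1}\,q^{-\gamma-1}.
\]
This weight is integrable on $\mathcal D$, because $\int_{u_0}^{2q}\Sigma^{\delta-1}du=O(q)$ and $\gamma>1$. In the variables $(x,u,q)$, using $\Sigma_u\ge2\Gamma$,
\begin{align*}
\frac{\operatorname{div}(\varrho F)}{\varrho}
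&=q\Gamma\,[1-x-\delta(1+x)]+\delta qx\Sigma_u+\Phi\\
&\ge(1-\delta)\,q\Gamma\,(1-x)+\Phi>0
\end{align*}
on $\mathcal D$. Let $\mathcal N$ be the set of points whose forward orbit stays in $\mathcal D$. The time-one map is injective and sends $\mathcal N$ into itself. If the finite $\varrho$-volume of $\mathcal N$ were positive, Liouville's formula would give its image a strictly larger volume. So $\mathcal N$ is null. The union of its preimages under the integer-time maps is then null too.

\emph{Part (iii).} Use (\ref{eq:um}) with the minus sign. The function $S$ is concave on $[u_0,\infty)$, with $S(u_0)=0$, $S(1)=1$ and $u_0\le1/2$. Together with $u^3-2u+1=(u-1)(u^2+u-1)$, this gives
\begin{equation}\label{eq:comp}
\begin{aligned}
S&\ge2u-1>u^3&&\text{for }5/8\le u<1,\\
S&\le2u-1<u^3&&\text{for }u>1.
\end{aligned}
\end{equation}
By the test, it suffices to show that $u$ never reaches $5/8$.

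First, the inequality $m>(\max\{u,1\}^2+1)/4$ persists while $u\ge5/8$. It cannot first fail where $u<1$, because $m$ is increasing there. It cannot first fail where $u\ge1$ either, because equality and (\ref{eq:comp}) give
\[
\Big(m-\frac{u^2+1}{4}\Big)'\ge\frac{u(u-1)^2+2}{8}>0.
\]
Thus every excursion into $u<1$ begins with $m>1/2$.

During such an excursion, while $u\ge5/8$, put $\tilde m=\min\{m,1\}$ and
\[
W=\int_u^1\frac{1-r^2}{2r-1}\,dr+\tilde m-1-\ln\tilde m.
\]
By (\ref{eq:comp}), $u'\ge(m-1)(2u-1)$, so the derivative of the integral is at most $(1-u^2)(1-m)$. The remaining terms are constant while $m\ge1$, and have derivative $(m-1)(1-u^2+\phi)$ while $m<1$. Hence $W$ does not increase. It starts below $\ln2-\frac12<0.2$. At $u=5/8$ the integral alone equals $\frac34\ln2-\frac{63}{256}>0.27$, so this value of $u$ is never reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
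If $\tau_1<\tau^*$, Lemma~\ref{le:red}(i) and (ii) show that the open basin of $\bar E_+$ has full measure. So does its preimage in $\mathcal X$, since for each $\eta$ the map $\bg\mapsto x$ carries area on $S^2$ to a multiple of length. Lemma~\ref{le:avg} gives (a). Part (b) is contained in Lemma~\ref{le:avg}, and (c) follows from Lemmas~\ref{le:avg} and~\ref{le:red}(i).
\end{proof}

\section{First exposure}
\begin{proof}[Proof of Theorem~\ref{th:coin}]
We return to the original time $t$. Lemma~\ref{le:avg} does not apply at $t=0$, because $q(0)$ is unbounded. We show that the cell first rolls so fast that $g_1$ barely changes, until its state enters a fixed compact set.

Let $|g_1(0)|\ge a$. Constants $C$, and those implicit in $\asymp$, depend only on $a,\sigma,\kappa,\tau_0,\tau_1$. Let $T\in(0,1)$ be small, put $t_1=a/(4\kappa)$, and assume $\mu T\ge\max\{1,t_1\}$ and $q_0:=q(0)\ge\mu/\sqrt T$. Let $t_*\le\mu T$ be maximal such that $|g_1|\ge a/2$ on $[0,t_*]$. Since $|\dot g_1|\le\kappa$, we have $t_*\ge t_1$ and $|g_1(t_1)|\ge3a/4$.

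On $(0,t_*]$ the variables $y$, $z$ and $\eta$ have the sign of $g_1(0)$. Solving the linear equations for $y$, $z$ and $q^{-2}$, and using $t\le\mu$, gives
\begin{gather*}
|y|\asymp\min\{t,1\},\qquad |z|\asymp t\min\{t,1\}/\mu,\\
q^{-2}\asymp q_0^{-2}+tz^2/\mu.
\end{gather*}
Hence $\eta^{-2}\asymp(q_0z)^{-2}+t/\mu$. On $[t_1,t_*]$ we have $|z|\ge1/(C\mu)$, and therefore
\begin{equation}\label{eq:layer}
\sqrt{t/\mu}\,/C\le1/|\eta|\le C\sqrt T.
\end{equation}
Furthermore,
\[
\mu\frac{d}{dt}\frac1{|\eta|}=|\eta|-\frac{q|y|}{\eta^2}\le C\sqrt{\mu/t}.
\]
The positive variation of $1/|\eta|$ on $[t_1,t_*]$ is thus at most $C\sqrt T$. By (\ref{eq:layer}), the same bound holds for its total variation. For small $T$, the supremum and total variation of $1/|\tau|$ obey this bound as well, since $1/\tau=\eta^{-1}/(\tau_1+\tau_0\eta^{-1})$.

Now $\dot g_1=\kappa g_2=-\kappa\dot g_3/\tau$. Integration by parts gives $|g_1(t)-g_1(t_1)|\le C\sqrt T<a/4$ on $[t_1,t_*]$ if $T$ is small. So $|g_1(t_*)|>a/2$, which forces $t_*=\mu T$. At that time,
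\[
|\eta|\asymp T^{-1/2},\quad q=\eta/z\asymp T^{-3/2},\quad |y|\le1.
\]
Also $x=(\tau g_1+\kappa g_3)/\omega\ge a/4$ for small $T$, because $\tau$ is large and has the sign of $g_1$.

Fix $T$ so small that these bounds imply $|\eta|\ge1$ and $qx|s_-|>(\eta^2+1)/4$. Together with the sign of $\eta$, they place $X(\mu T)$ in a compact set independent of $\mu$ and $q_0$. By Lemma~\ref{le:red}(i), this set projects into the basin of $\bar E_+$ if $g_1(0)>0$. By Lemma~\ref{le:red}(iii), it projects into the basin of $\bar E_-$ if $g_1(0)<0$. Since $2\tau_0>\tau^*$, Lemma~\ref{le:avg} completes the proof, with $Q=T^{-1/2}$.
\end{proof}

\end{document}
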